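# High-Resolution Limits of Multiple Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple clustering describes a point of $\mathbb R^d$ by its nearest center in each of $m$ sets of $n$ centers. This paper studies the best accuracy of such a description, over all centers and all decoders. For every distribution with a density and a finite moment of order above two, the optimal squared error has order $m^{-2}n^{-2/\lceil d/m\rceil}$. As $n$ grows, it therefore stays comparable to the error of one set of $n^m$ centers exactly when $m$ divides $d$. Even then, the space-filling loss of dimension $d/m$ cannot be avoided. For i.i.d. coordinates with a sufficiently regular density and a fixed ratio $d/m$, versions of both lower bounds hold uniformly in the dimension. In particular, the optimal error of $d$ clusterings of the unit $d$-cube is $(1+o(1))\,d/(12n^2)$ as $n\to\infty$, uniformly in $d$. This is $\pi e/6$ times the Shannon lower bound.

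## 1. Introduction

The accuracy of one large clustering is well understood. By Zador's theorem, the error of $N$ optimal centers for a density on $\mathbb R^d$ decays like $N^{-2/d}$, with a constant $G_d$ that measures how round the cells can be (Zador, 1982; Graf & Luschgy, 2000). This constant is $1/12$ on the line and tends to $1/(2\pi e)$ in high dimension. The ratio $\pi e/6$ is the space-filling advantage of vector quantization (Lookabaugh & Gray, 1989).

Since $N$ must be exponential in $d$, applications combine several small clusterings. Product quantization gives each one its own block of coordinates (Jégou et al., 2011). The choice of blocks and rotation has been studied in detail (Ge et al., 2014; Liberty et al., 2026). Several clusterings of the whole space are used for hashing (Paulevé et al., 2010). Liang (n.d.) formulated the general problem, with no restriction on the centers. For a mixture of $k$ separated cubes in high dimension, he showed that $d$ sets of $2k$ centers come within a factor $2\pi e/3$ of one optimal set of $2^dk$ centers. This raises the question of how closely $m$ sets of $n$ centers can imitate $n^m$ centers.

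The only general lower bound known to us is the error of $n^m$ unrestricted centers. Sharper results restrict the model. Thao and Vetterli (1996) prove an inverse-square law for oversampled scalar quantizers. Shevchenko et al. (2022) treat sign encoders with linear decoders, and Chataignon and Rini (2019) design hyperplane quantizers numerically. In multiple description coding, convex cells have been studied on the line (Dumitrescu & Wu, 2009), while lattice constructions do not require convex cells (Vaishampayan et al., 2001).

We prove three results for arbitrary centers and decoders. Put $q=\lceil d/m\rceil$.

1. For a density with a finite moment of order above two, the optimal error has order $m^{-2}n^{-2/q}$ (Theorem 3.1). For example, two clusterings in $\mathbb R^3$ achieve $n^{-1}$, whereas $n^2$ centers achieve $n^{-4/3}$.
2. For the same distributions and $d=qm$, Zador's formula remains a lower bound when $G_d$ is replaced by the entropy-constrained constant of dimension $q$ (Theorem 3.2).
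3. Suppose the coordinates are i.i.d. with an almost everywhere continuous density of finite variance and entropy, and fix $d/m$. Then lower bounds of both kinds hold for all $n$ above a threshold that *does not depend on the dimension* (Theorem 3.3). Here the exponent has an arbitrarily small loss, and the constant is that of the $q$-dimensional ball.

The third is the main result. It shows that many small clusterings cannot recover the space-filling advantage by working together in high dimension. Its proof shows that each clustering is locally a partition into cylinders over at most $q$ directions. These directions may change from cell to cell, and we count them with the divergence theorem.

## 2. Clustering and Quantization

Logarithms are natural. We write $H$ for entropy, $H_2$ for binary entropy and $h$ for differential entropy. The volume of $S$ is $|S|$, and $\Pi_L$ is the orthogonal projection onto $L$. We put $\operatorname{Var}\xi=E\|\xi-E\xi\|^2$. The variance of a set is that of its uniform distribution. Let $X$ have distribution $P$ on $\mathbb R^d$.

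**Definition** The **$n$-th clustering error** is
$$U_n(P)=\inf_{\#\alpha\le n}E\min_{a\in\alpha}\|X-a\|^2 .$$

**Definition** $P$ is **admissible** if $E\|X\|^{2+\delta}<\infty$ for some $\delta>0$ and its absolutely continuous part is nonzero.

If $f$ is the density of that part, Zador's theorem states that
$$n^{2/d}U_n(P)\to d\,G_d\,\|f\|_{d/(d+2)},$$
where $dG_d$ is the infimum over $n$ of $n^{2/d}U_n$ for the unit cube. On the line, a moment of order above two gives $U_n(P)\le C/n^2$ for all $n$ (Graf & Luschgy, 2000, Section 6).

**Definition** The **entropy-constrained constant** $G_q^e$ is the infimum of
$$q^{-1}e^{2H(Y)/q}\,E\operatorname{Var}(X\mid Y),$$
where $X$ is uniform on $[0,1]^q$ and $Y$ is a finite-valued function of $X$ (Gray et al., 2002). The **ball constant** is
$$G_q^\circ=\frac{\Gamma(1+q/2)^{2/q}}{(q+2)\pi}.$$
A $q$-dimensional ball of volume $v$ has variance $qG_q^\circ v^{2/q}$.

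The classical bounds are
$$G_q^\circ\le G_q^e\le G_q\le\Gamma(2+2/q)\,G_q^\circ. \tag{1}$$
All three constants equal $1/12$ for $q=1$ and tend to $1/(2\pi e)$. It is conjectured that $G_q^e=G_q$ (Zador, 1982; Gray & Neuhoff, 1998).

For a random vector $\xi$ in $\mathbb R^k$ and any $\lambda>0$, the Gaussian entropy bound gives
$$h(\xi)\le\frac k2\log\frac{2\pi e\operatorname{Var}\xi}{k}\le\frac k2\log(2\pi\lambda)+\frac{\operatorname{Var}\xi}{2\lambda}. \tag{2}$$

## 3. Multiple Clustering

**Definition** An **$m$ fold $n$-centers** consists of sets $\alpha_1,\dots,\alpha_m\subset\mathbb R^d$ with at most $n$ points each. Let $Y_i$ be the point of $\alpha_i$ nearest to $X$, with ties broken by a fixed order, and let $Y=(Y_1,\dots,Y_m)$. The error is
$$D=E\|X-E[X\mid Y]\|^2 ,$$
and its infimum over the centers is $U_n^m(P)$.

Equivalently, $D=\frac12E\|X-X'\|^2$, where $X'$ is drawn from the conditional distribution of $X$ given $Y$. We read the conditioning in Liang's definition in this way, which gives $U_n^1=U_n$.

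**Definition** An **$n$-partition** is a partition of $\mathbb R^d$, up to null sets, into at most $n$ convex polyhedra with fewer than $n$ facets each. Given $m$ of them, a **joint cell** is an intersection of one cell from each.

Voronoi partitions are $n$-partitions. All our lower bounds use only this property.

### 3.1. The exponent

**Theorem 3.1** *Let $P$ be admissible. There are $c,C>0$, depending only on $P$, such that for all $m\ge1$ and $n\ge2$,*
$$c\,m^{-2}n^{-2/\lceil d/m\rceil}\le U_n^m(P)\le C\,m^{-2}n^{-2/\lceil d/m\rceil}.$$
*Hence $U_n^m(P)/U_{n^m}(P)$ is bounded in $n$ if and only if $m$ divides $d$.*

**Proof** Put $q=\lceil d/m\rceil$.

*Upper bound.* If $m\le d$, split the coordinates into $m$ blocks of size at most $q$. On each block use a product of optimal scalar quantizers with $\lfloor n^{1/q}\rfloor$ points.

If $m>d$, take for each coordinate an optimal scalar quantizer with $\lfloor m/d\rfloor(n-1)+1$ points. Cut it into $\lfloor m/d\rfloor$ runs of $n$ consecutive points, with adjacent runs sharing an endpoint. The nearest points in the runs determine a nearest point overall. In both cases the scalar bound of Section 2 gives the claim.

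*Lower bound.* Choose a bounded set $S$ with $|S|>0$ on which $P$ dominates a positive multiple of Lebesgue measure. Intersect all cells with a fixed cube $Q\supset S$. Lemma A.1 assigns to each cell $A$ a subspace $L_A$ of codimension $q-1$ such that
$$\int_{\partial A}\|\Pi_{L_A}\nu\|\le C|A|^{1-1/q},$$
where $\nu$ is the outer unit normal.

Let $B=A_1\cap\dots\cap A_m$ be a joint cell. Since $m(q-1)<d$, some unit vector $u_B$ lies in all the $L_{A_i}$. The projection of $B$ along $u_B$ has area $w_B=\frac12\int_{\partial B}|\langle\nu,u_B\rangle|$. Each facet of $B$ lies in a facet of some $A_i$. Different joint cells inside $A_i$ occupy essentially disjoint parts of $\partial A_i$. Therefore
$$\sum_Bw_B\le C\sum_{i=1}^m\ \sum_{A\text{ in partition }i}|A|^{1-1/q}\le Cmn^{1/q}.$$

A subset of a line with measure $t$ has second moment at least $t^3/12$ about any point. Apply this on the lines parallel to $u_B$, and then use Hölder's inequality twice. For any points $z_B$,
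$$\sum_B\int_{B\cap S}\|x-z_B\|^2dx\ge\sum_B\frac{|B\cap S|^3}{12w_B^2}\ge\frac{|S|^3}{12(\sum_Bw_B)^2}.$$
This proves the lower bound. The last assertion follows from Zador's theorem. ∎

### 3.2. The constant in a fixed dimension

**Theorem 3.2** *Let $d=qm$, and let $P$ be admissible, with absolutely continuous part of density $f$. Then*
$$\liminf_{n\to\infty}n^{2/q}U_n^m(P)\ge d\,G_q^e\,\|f\|_{d/(d+2)}.$$

**Proof** The case $m=1$ follows from Zador's theorem, so let $m\ge2$. Put $\varepsilon=n^{-1/q}$. There are at most $n^m=\varepsilon^{-d}$ joint cells.

Let $S$ be compact with $|S|>0$, let $O$ be a bounded open neighborhood of $S$, and let $\rho>0$. Suppose that, along a sequence $n\to\infty$,
$$\sum_B\inf_z\int_{B\cap S}\|x-z\|^2dx\le(b+o(1))|S|\varepsilon^2, \tag{3}$$
and that at most $(\rho+o(1))|S|\varepsilon^{-d}$ joint cells lie in $O$. We will prove
$$b\ge dG_q^e\rho^{-2/d}. \tag{4}$$

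To see that this suffices, take a simple function $\sum_jt_j1_{S_j}\le f$ with $t_j>0$ and disjoint compact sets $S_j$. Give these sets disjoint neighborhoods. Pass to a subsequence on which $\varepsilon^{-2}D$ has a finite limit and the corresponding quantities $b_j,\rho_j$ converge. Then $\sum_j\rho_j|S_j|\le1$, and (4) forces $\rho_j>0$. By (4) and Hölder's inequality,
$$\lim\varepsilon^{-2}D\ge dG_q^e\sum_jt_j|S_j|\rho_j^{-2/d}\ge dG_q^e\Big(\sum_j|S_j|t_j^{d/(d+2)}\Big)^{(d+2)/d}.$$
The supremum over such simple functions gives the theorem.

*Step 1: good cells.* Intersect all cells with a cube $Q\supset O$. Apply Lemma A.1 with $k=q+1$, so that each $L_A$ now has codimension $q$. Call $x$ *deep* if each of its $m$ cells $A$ contains the ball of radius $r_n\varepsilon$ about $x$ in $x+L_A$.

In each partition, the cells of volume below $1/(n\log n)$ cover volume $o(1)$. For the other cells use Lemma A.1(ii) with $t=1/\log n$. Since $(n\log n)^{-1/(q+1)}/\log n\gg\varepsilon$, we can choose $r_n\to\infty$ so that the points of $Q$ that are not deep have volume $o(1)$.

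Fix $R>1$. Call a joint cell *good* if it meets $S$, contains a deep point, has diameter at most $R\varepsilon$, and has volume at least $\varepsilon^d/R$. Let $\Omega$ be the union of the good cells. Since $S$ is compact, $|\Omega\setminus S|=o(1)$. To bound $|S\setminus\Omega|$, note the following.

- Joint cells of volume below $\varepsilon^d/R$ cover volume at most $1/R$.
- Those with $|B\cap S|<R^{-1/2}|B|$ cover at most $R^{-1/2}|Q|$ of $S$.
- For any other $B$, the uniform distribution on $B\cap S$ has marginal density at most $d\sqrt R/\operatorname{diam}B$ along a diameter of $B$. If $\operatorname{diam}B>R\varepsilon$, its variance is thus at least $cR\varepsilon^2$. By (3), such cells cover $O(1/R)$ of $S$.

Hence $|S\setminus\Omega|\le CR^{-1/2}+o(1)$.

*Step 2: good cells are nearly products.* For a good cell $B=\bigcap_iA_i$, put $M_i=\bigcap_{j\ne i}L_{A_j}$. For $x\in B$, let $e(x),v(x)$ be the variance and volume of $\varepsilon^{-1}B$. Let $e_i(x),v_i(x)$ be the variance and volume of the section $\varepsilon^{-1}(B\cap(x+M_i))$. We claim that $\dim M_i=q$ for large $n$ and that, uniformly over good cells,
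$$\int_Be\ge\sum_i\int_Be_i-o(|B|),\qquad \int_B\log v\le\sum_i\int_B\log v_i+o(|B|). \tag{5}$$

Suppose this fails along a sequence of good cells. Move a deep point to the origin and rescale by $\varepsilon^{-1}$. Pass to a subsequence on which the subspaces converge and the convex sets converge locally. The limit $B^\infty$ is bounded and has interior, so it equals $\bigcap_iA_i^\infty$.

Each $A_i^\infty$ contains $L_i^\infty$, and is therefore invariant under translation by $L_i^\infty$. Boundedness gives $\bigcap_iL_i^\infty=\{0\}$. The codimensions add up to $d$, so the $M_i$ converge to $q$-dimensional spaces whose direct sum is $\mathbb R^d$. Thus $B^\infty$ is the direct sum of the sets $A_i^\infty\cap M_i^\infty$. Its variance is the sum of their variances, and its volume is at most the product of their volumes.

The averages in (5) converge to those of $B^\infty$ by Fubini's theorem and bounded convergence, since $t\log t$ is locally bounded. This is a contradiction.

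*Step 3: sections are $q$-dimensional quantizers.* For $\lambda>0$ put
$$z(\lambda)=\min_{t>0}\big(qG_q^et^{2/q}-\lambda\log t\big).$$
By scaling, the definition of $G_q^e$ gives the following fact. In any finite partition of a $q$-dimensional cube, the volume-weighted mean of $\text{variance}-\lambda\log(\text{volume})$ over the pieces is at least $z(\lambda)$.

Fix $i$ and an integer $\ell$. The space $M_i$ is constant on each set $\bigcap_{j\ne i}A_j$. If this set contains a good cell, tile all translates of $M_i$ by a common grid of $q$-cubes of side $\ell\varepsilon$. Keep the cubes that lie in the set and meet one of its good cells. Let $\Phi$ be the union of all kept cubes, and let $\Omega'$ be the union of the sections of good cells contained in a kept cube.

Compactness of $S$ gives $|\Phi|\le|S|+o(1)$. For large $n$, the cube of every deep point of $\Omega$ is kept. Such a point lies in $\Omega'$ unless it is within $R\varepsilon$ of the boundary of its cube. So
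$$|\Omega\setminus\Omega'|\le2qR|\Phi|/\ell+o(1).$$

Partition each kept cube into its sections in $\Omega'$ and the pieces cut from the remainder by the grid of side $\varepsilon$. Put $\beta=1-|\Omega'|/|\Phi|$. After rescaling, the extra pieces have variance at most $q$. By convexity of $t\log t$, their contribution to the mean log-volume over $\Phi$ is at least $\beta\log\beta$. Also $v_i\le(2R)^q$. Integrating the fact above over the kept cubes gives
$$\int_\Omega(e_i-\lambda\log v_i)\ge|\Phi|\big(z(\lambda)-q\beta+\lambda\beta\log\beta\big)-\lambda q\log(2R)\,|\Omega\setminus\Omega'|. \tag{6}$$

On the other hand, $\int_\Omega e\le b|S|+o(1)$ by (3) and $|\Omega\setminus S|=o(1)$. Good cells eventually lie in $O$, so Jensen's inequality gives
$$-\int_\Omega\log v\le|\Omega|\log\frac{(\rho+o(1))|S|}{|\Omega|}.$$
Sum (6) over $i$ and use (5). Letting $n\to\infty$, then $\ell\to\infty$, then $R\to\infty$, we get $b+\lambda\log\rho\ge mz(\lambda)$. Choose $\lambda$ so that the minimum defining $z(\lambda)$ is attained at $t=\rho^{-1/m}$. This gives (4). ∎

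### 3.3. Bounds uniform in the dimension

The preceding proofs need $n$ to be large compared with $d$. They leave open the case in which $n$ is fixed and $m$ and $d$ grow together. The next theorem covers it.

**Theorem 3.3** *Let $f$ be an almost everywhere continuous density on $\mathbb R$ with finite variance and finite entropy $h(f)$. Fix an integer $q\ge1$ and numbers $\theta,\epsilon\in(0,1)$. There is $n_0=n_0(f,q,\theta,\epsilon)$ such that the following hold for all $n\ge n_0$ and all $m\ge1$.*

*(a) If $(q-1+\theta)m\le d\le qm$, then*
$$U_n^m(f^{\otimes d})\ge d\,n^{-2/q-\epsilon}.$$

*(b) If $d=qm$, then*
$$U_n^m(f^{\otimes d})\ge(1-\epsilon)\,d\,G_q^\circ\,e^{2h(f)}\,n^{-2/q}.$$

The proof uses the following quantity.

**Definition** Let $\varphi$ be a probability density on a polyhedron. For a facet $F$, let $a_F=\int_F\varphi$, and let $r_F$ be the distance from the mean of $\varphi$ to the hyperplane of $F$. The **weight** of $F$ is $a_Fr_F$.

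For uniform densities these weights are multiples of the cone volumes (Henk & Linke, 2014). For Gaussian densities they are related to convex influences (De et al., 2022). We also reveal a noisy copy of $X$ to gain strong log-concavity, as in stochastic localization (Eldan, 2013).

**Proof** A *bump* is a density proportional to $\exp(-\delta/(x-x_0)-\delta/(x_1-x))$ on an interval $(x_0,x_1)$, where $\delta>0$. In Steps 1–4, $X$ has density $\psi=e^{-V}=g^{\otimes d}$, where $g$ is a centered bump and $d\le qm$. Step 5 passes to $f$.

Throughout, $o(1)$ refers to $n\to\infty$ and is uniform in $m$, $d$ and the partitions. It may depend on $g$ and the other fixed parameters, as may the constants $C$.

*Step 1: local cylinders.* Let $s<\tau$ be two fixed negative powers of $n$, to be chosen later, and put $\ell=\log n$. Let $W=X+sZ$, where $Z$ is an independent standard Gaussian vector.

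For a cell $A$ of positive probability, let $N_A$ be the span of the eigenvectors of $\operatorname{Cov}(X\mid X\in A)$ with eigenvalue below $\tau^2$. Put $L_A=N_A^\perp$. Write the facet inequalities of $A$ as
$$\sigma_F(x):=c_F-\langle\nu_F,x\rangle\ge0,\qquad\|\nu_F\|=1,$$
and put $\nu_F'=\Pi_{L_A}\nu_F$. Define
$$K(A,w)=\{x:\ \langle\nu_F-\nu_F',x\rangle+\langle\nu_F',w\rangle\le c_F-\ell s\|\nu_F'\|\ \text{ for all }F\}.$$
This polyhedron is invariant under translation by $L_A$. Moreover,
$$X\in K(A,W)\iff\sigma_F(X)\ge s\big(\ell\|\nu_F'\|+\langle\nu_F',Z\rangle\big)\ \text{ for all }F. \tag{7}$$

Let $A_i$ be the cell of $X$ in partition $i$. Write $N_i,L_i$ for its subspaces and $K_i=K(A_i,W)$. Define the random set
$$\mathcal R=\{i:\ \dim N_i\le q\text{ and }X\in K_i\}.$$

*Step 2: counting dimensions by weights.* Fix $J\subset\{1,\dots,m\}$. Call $i$ *active* if $i\in\mathcal R\setminus J$. Let $M_J$ be the intersection of the $L_i$ over the inactive indices. Let $\mathcal G_J$ be the $\sigma$-field generated by
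$$Y,\quad W,\quad\mathcal R,\quad\Pi_{M_J^\perp}X .$$

For inactive $i$, membership in $K_i$ is constant on every translate of $M_J$. So, given $\mathcal G_J$, the vector $X$ lies in a known translate of $M_J$. Its density there is proportional to
$$\psi(x)\,e^{-\|x-W\|^2/(2s^2)}$$
on the polyhedron cut out by all the $A_i$ and the active $K_i$. We call this polyhedron the *slice*.

For active $i$, let $T_i^J$ be the total weight of the facets of the slice that are cut out by inequalities of $K_i$. Inequalities that are constant on the slice are ignored. For inactive $i$, put $T_i^J=0$. We claim that
$$E\dim M_J\le\sum_{i\notin J}ET_i^J+\frac D{s^2}+C\sqrt{dD}+o(m). \tag{8}$$

Let $\mu=E[X\mid\mathcal G_J]$, so that $E\|X-\mu\|^2\le D$. By Lemma A.2(i), $E\dim M_J$ equals the expected total weight of all facets plus
$$s^{-2}E\|X-\mu\|^2+E\langle X-\mu,\nabla V(X)\rangle .$$
This is at most $D/s^2+C\sqrt{dD}$, because $E\|\nabla V\|^2=Cd$. It remains to show that the facets not counted in any $T_i^J$ have expected total weight $o(m)$.

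Such a facet comes from a facet $F$ of some $A_i$ with $\Pi_{M_J}\nu_F\ne0$. It must have $\nu_F'\ne0$. Otherwise $i$ would be active, and the inequality of $F$ would also be an inequality of $K_i$. The integral of the conditional density over this facet is
$$a_{i,F}=\lim_{u\downarrow0}u^{-1}\Pr\big[\sigma_F(X)\le u\|\Pi_{M_J}\nu_F\|\ \big|\ \mathcal G_J\big].$$
Set $a_{i,F}=0$ when $F$ gives no such facet.

Fix a cell $A$ of partition $i$ and one of its facets $F$, and put $b_F=\int_F\psi$. If $i$ is inactive, then $\|\Pi_{M_J}\nu_F\|\le\|\nu_F'\|$. Fatou's lemma gives
$$E[a_{i,F};\ A_i=A,\ i\text{ inactive}]\le b_F\|\nu_F'\|.$$
If $i$ is active and $\sigma_F(X)\le u$, then (7) forces $\langle\nu_F',Z\rangle\le u/s-\ell\|\nu_F'\|$. Since $Z$ is independent of $X$, Fatou's lemma gives
$$E[a_{i,F};\ A_i=A,\ i\text{ active}]\le b_Fe^{-\ell^2/2}.$$

By Lemma A.3(i) and (iii), these two bounds sum over $A$ and $F$ to at most $n^{o(1)}/\tau+Cn^2e^{-\ell^2/2}$. A slice has at most $mn$ facets of this kind. By Lemma A.2(iii), their expected total weight is at most
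$$m\Big[\ell s\big(n^{o(1)}/\tau+Cn^2e^{-\ell^2/2}\big)+3ne^{-\ell^2/8}\Big]=o(m).$$
This proves (8).

*Step 3: the exponent for bumps.* Suppose $d\ge(q-1+\theta/2)m$. Choose
$$\tau=n^{-1/q-\epsilon/5},\qquad s=\tau n^{-\epsilon/5},\qquad J=\{1,\dots,m\}.$$
Lemma A.3(iii) gives
$$E\dim N_i\le q-1+\sum_{k\ge q}n(C\tau)^k=q-1+o(1).$$
Hence $E\dim M_J\ge(\theta/2-o(1))m$. The sum in (8) is empty. If $D\le\theta ms^2/4$, the right side of (8) is at most $(\theta/4+o(1))m$, a contradiction. So for large $n$,
$$D\ge\frac\theta4\,m\,n^{-2/q-4\epsilon/5}. \tag{9}$$

*Step 4: the entropy for bumps.* Let $\lambda$ be a fixed positive multiple of $n^{-2/q}$, and put $\Delta=\frac q2\log(2\pi eG_q^\circ)\ge0$. We claim that
$$h(X\mid Y)\le\frac d2\log(2\pi\lambda)+(1+o(1))\frac D{2\lambda}-m\Delta+2(1+\Delta)\sqrt{qm(qm-d)}+o(m). \tag{10}$$

Choose $\tau=n^{-1/(q+2/3)}$ and $s=n^{-1/(q+1/3)}$. Then $\lambda=o(s^2)$ and $n\tau^{q+1}=o(1)$.

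Except with probability $ne^{-\ell^2/2}$, every facet of $A_i$ satisfies $\langle\nu_F',Z\rangle\le\ell\|\nu_F'\|$. In that case, $X\notin K_i$ implies $\sigma_F(X)<2\ell s\|\nu_F'\|$ for some $F$, by (7). Lemma A.3(ii) and (iii), with $t=2\ell s/\tau$, now give $\Pr[X\notin K_i]=o(1)$. Together with the tail bound for $\dim N_i$, this yields
$$\Pr[i\notin\mathcal R]=o(1),\qquad E[\dim N_i;\ i\notin\mathcal R]=o(1). \tag{11}$$

We have $\dim M_J\ge d-q\,\#J-\sum_{i\notin\mathcal R}\dim N_i$. So (8) and (11) give, for every $J$,
$$\sum_{i\notin J}E(q-T_i^J)\le\beta m,\qquad\beta=\frac{qm-d}m+o(1)\Big(1+\frac D{m\lambda}\Big). \tag{12}$$
Also $I(X;W\mid Y)\le D/(2s^2)$ by the Gaussian channel bound, and $H(\mathcal R)=o(m)$ by (11). Thus
$$h(X\mid Y)\le h(X\mid Y,W,\mathcal R)+o(1)D/\lambda+o(m). \tag{13}$$

Fix an ordering $i_1,\dots,i_m$ of the indices and put $J_k=\{i_1,\dots,i_k\}$. The spaces $M_{J_k}$ decrease with $k$ and are determined by $Y$ and $\mathcal R$. Apply the chain rule for entropy to the orthogonal projections of $X$ onto
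$$M_{J_0}^\perp,\qquad M_{J_{k-1}}\cap M_{J_k}^\perp\quad(k=1,\dots,m),\qquad M_{J_m},$$
in this order. For the first and last projections, use (2).

Let $\xi_k$ be the $k$-th middle projection. Its dimension $d_k$ is at most $q$, and is zero if $i_k\notin\mathcal R$. Condition on $\mathcal G_{J_{k-1}}$, let $\mu$ be the conditional mean of $X$, and put $T=T_{i_k}^{J_{k-1}}$. If $d_k=0$, then $T=0$.

If $d_k>0$, then $\xi_k$ is log-concave, as a marginal of a log-concave density. On the slice, membership in $\mu+t(K_{i_k}-\mu)$ depends only on $\xi_k$. This contracted set omits a layer of thickness $(1-t)r_F$ along each facet counted in $T$. As $t\uparrow1$, these layers have total probability $(T+o_t(1))(1-t)$, since their overlaps are of smaller order. So Lemma A.4 applies to $\xi_k$ with this $T$.

In all cases, therefore,
$$h(\xi_k)\le\frac{d_k}2\log(2\pi\lambda)+\frac{\operatorname{Var}\xi_k}{2\lambda}-\Delta+(1+\Delta)(q-T). \tag{14}$$
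For $d_k=q$, this follows from Lemma A.4 and the second inequality in (2). For $d_k<q$, it follows from (2) and $T\le q-1$.

The dimensions of all the projections sum to $d$, and their expected conditional variances sum to at most $D$. Now average over a uniformly random ordering. Given $J_{k-1}$, the index $i_k$ is uniform among the remaining $m-k+1$ indices. By (12), the mean of $q-T$ at step $k$ is at most
$$\min\Big(q,\frac{\beta m}{m-k+1}\Big)\le\sqrt{\frac{q\beta m}{m-k+1}}.$$
These bounds sum to at most $2m\sqrt{q\beta}$. Combining this with (13), (14) and the formula for $\beta$ proves (10).

*Step 5: general densities.* Fix $\eta\in(0,1/2)$. The lower Riemann sums of $f$ on dyadic grids converge to $f$ almost everywhere, and hence in $L^1$. As $\delta\downarrow0$, the maximum of a bump tends to the reciprocal of the length of its interval. So $f$ is a mixture of a remainder of weight at most $\eta$ and finitely many translates of one bump $g$, supported on disjoint intervals.

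Let $\Theta_j$ be the mixture component of coordinate $j$. Let $X^0$ collect the $d_0$ coordinates drawn from the remainder, and let $X^1$ collect the others. Then $Ed_0\le\eta d$.

Given $(\Theta,X^0)$, the law of $X^1$ is a translate of $g^{\otimes(d-d_0)}$. The partitions almost surely restrict to $n$-partitions of these coordinates. So Steps 3 and 4 apply conditionally. Their conditional error $D'$ satisfies $ED'\le D$.

For (a), take $\eta=\theta/(4q)$. By Markov's inequality, $d_0\le\theta m/2$ with probability at least $1/2$. Then (9) gives
$$D\ge\frac\theta8\,m\,n^{-2/q-4\epsilon/5},$$
which exceeds $d\,n^{-2/q-\epsilon}$ for large $n$.

For (b), put $\lambda=G_q^\circ e^{2h(f)}n^{-2/q}$. We may assume $D\le d\lambda$. The label $\Theta_j$ is determined by whether it is the remainder and by which of the finitely many intervals contains $X_j$. Guess that interval from $E[X_j\mid Y]$. For any $u>0$, the error probability averaged over $j$ is at most
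$$\Pr[X_1\text{ is within }u\text{ of an endpoint}]+\lambda/u^2 .$$
It is therefore $o(1)$, and Fano's inequality gives $H(\Theta\mid Y)\le d(H_2(\eta)+o(1))$.

Since $H(Y)\le m\log n$,
$$d\,h(f)-m\log n\le h(X\mid Y)\le H(\Theta\mid Y)+h(X^0\mid Y,\Theta)+h(X^1\mid Y,\Theta,X^0).$$
Bound the second term on the right by (2) and the third by (10). The two expected variances add up to at most $D$, and $E\sqrt{d\,d_0}\le d\sqrt\eta$. Thus
$$d\,h(f)-m\log n\le\frac d2\log(2\pi\lambda)-m\Delta+\frac D{2\lambda}+d\big(H_2(\eta)+2(1+\Delta)\sqrt\eta+o(1)\big).$$
By the choice of $\lambda$, the first two terms on the right add up to $d\,h(f)-m\log n-d/2$. We conclude that
$$\frac D{d\lambda}\ge1-2H_2(\eta)-4(1+\Delta)\sqrt\eta-o(1).$$
Choose $\eta$ small and then $n$ large. ∎

**Corollary 3.4** *Let $P_d$ be uniform on $[0,1]^d$, and fix $q$. As $n\to\infty$, uniformly over all $m$ with $d=qm$,*
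$$(1-o(1))\,G_q^\circ\le\frac{n^{2/q}\,U_n^m(P_d)}d\le(1+o(1))\,G_q .$$
*In particular,*
$$\lim_{n\to\infty}\ \sup_{d\ge1}\Big|\frac{12n^2\,U_n^d(P_d)}d-1\Big|=0.$$

**Proof** The lower bound is Theorem 3.3(b). The upper bound is attained by a product of $m$ optimal quantizers of $[0,1]^q$. ∎

On the cube, product quantization is thus asymptotically optimal among all multiple clusterings when $q=1$. For general $q$ it is asymptotically within the factor $G_q/G_q^\circ$, which is $1+O(1/q)$ by (1). Known lattices make this factor less than $1.03$ for $q=2,3,4,8$ (Conway & Sloane, 1999).

For the ratio studied by Liang, the corollary and Zador's theorem give
$$\lim_{n\to\infty}\frac{U_n^d(P_d)}{U_{n^d}(P_d)}=\frac1{12G_d}\ \longrightarrow\ \frac{\pi e}6\qquad(d\to\infty).$$

## 4. Conclusion

At high resolution, each clustering controls a whole number of directions. This determines the order of the multiple clustering error for every admissible distribution. When $m$ divides $d$, it also forces the space-filling loss of dimension $d/m$. For the i.i.d. sources of Theorem 3.3 and a fixed ratio $d/m$, neither loss disappears as the dimension grows.

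For the cube with $m=d$, we obtain the exact asymptotic constant. For $q\ge2$, our bounds on the cube differ by $G_q/G_q^e$ in fixed dimension and by $G_q/G_q^\circ$ uniformly. We do not determine the constant for general densities or when $m$ does not divide $d$. The results concern clusterings fixed in advance, and do not cover tree-structured or residual quantizers.

## References

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Barlow, R. E. and Proschan, F. *Mathematical Theory of Reliability*. Wiley, 1965.

Chataignon, J. and Rini, S. Comparison-limited vector quantization. arXiv:1905.05401, 2019.

Conway, J. H. and Sloane, N. J. A. *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

De, A., Nadimpalli, S., and Servedio, R. A. Convex influences. In *ITCS*, 2022.

Dumitrescu, S. and Wu, X. On properties of locally optimal multiple description scalar quantizers with convex cells. *IEEE Trans. Inform. Theory* 55, 2009.

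Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

Fradelizi, M. Hyperplane sections of convex bodies in isotropic position. *Beiträge Algebra Geom.* 40, 1999.

Ge, T., He, K., Ke, Q., and Sun, J. Optimized product quantization. *IEEE Trans. Pattern Anal. Mach. Intell.* 36, 2014.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Gray, R. M., Linder, T., and Li, J. A Lagrangian formulation of Zador's entropy-constrained quantization theorem. *IEEE Trans. Inform. Theory* 48, 2002.

Gray, R. M. and Neuhoff, D. L. Quantization. *IEEE Trans. Inform. Theory* 44, 1998.

Henk, M. and Linke, E. Cone-volume measures of polytopes. *Adv. Math.* 253, 2014.

Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE Trans. Pattern Anal. Mach. Intell.* 33, 2011.

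Liang, Y. Preliminary work on multiple clustering. Manuscript, Tsinghua University, n.d.

Liberty, E., Padaki, A., and Ingber, A. Provably near-optimal PQ in the extended Zador model. arXiv:2611.31579, 2026.

Lookabaugh, T. D. and Gray, R. M. High-resolution quantization theory and the vector quantizer advantage. *IEEE Trans. Inform. Theory* 35, 1989.

Paulevé, L., Jégou, H., and Amsaleg, L. Locality sensitive hashing: A comparison of hash function types and querying mechanisms. *Pattern Recognit. Lett.* 31, 2010.

Rudelson, M. and Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.

Shevchenko, A., Kögler, K., Hassani, H., and Mondelli, M. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468, 2022.

Thao, N. T. and Vetterli, M. Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis. *IEEE Trans. Inform. Theory* 42, 1996.

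Vaishampayan, V. A., Sloane, N. J. A., and Servetto, S. D. Multiple-description vector quantization with lattice codebooks: Design and analysis. *IEEE Trans. Inform. Theory* 47, 2001.

Zador, P. L. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28, 1982.

## A. Appendix

**Lemma A.1** *Let $Q\subset\mathbb R^d$ be a cube, let $A\subset Q$ be a convex polytope of volume $v>0$, and let $1\le k\le d$. There is a subspace $L$ of codimension $k-1$ with the following properties, where $c,C$ depend only on $Q$.*

*(i) $\int_{\partial A}\|\Pi_L\nu\|\le Cv^{1-1/k}$.*

*(ii) Let $0<t<1$. For all $x\in A$ outside a set of volume at most $d\,t\,v$, the ball of radius $c\,t\,v^{1/k}$ about $x$ in $x+L$ lies in $A$.*

**Proof** By John's theorem, $z+\mathcal E\subset A\subset z+d\mathcal E$ for some point $z$ and centered ellipsoid $\mathcal E$. Let its semi-axes be $s_1\le\dots\le s_d\le C$, in directions $u_1,\dots,u_d$. Then $v\le Cs_k^k$. Let $L$ be the span of $u_k,\dots,u_d$.

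The integral $\int_{\partial A}|\langle\nu,u_j\rangle|$ is twice the area of the projection of $A$ along $u_j$. It is therefore at most $Cv/s_j$. Summing over $j\ge k$ proves (i).

Every $x\in z+(1-t)(A-z)$ satisfies $x+t\mathcal E\subset A$, and these points have volume $(1-t)^dv$. This proves (ii). ∎

**Lemma A.2** *Let $\xi\in\mathbb R^k$ have mean $\mu$ and a log-concave density $\varphi$. Suppose $\varphi$ is the restriction to a polyhedron of a smooth compactly supported function.*

*(i) $k=\sum_Fa_Fr_F-E\langle\xi-\mu,\nabla\log\varphi(\xi)\rangle$.*

*(ii) $\operatorname{Var}\langle\nu_F,\xi\rangle\le r_F^2$ for each facet $F$ with unit normal $\nu_F$.*

*(iii) If $\varphi(x)e^{\|x\|^2/(2s^2)}$ is log-concave, then $a_Fr_F\le\ell s\,a_F+3e^{-\ell^2/8}$ for every $\ell>0$.*

**Proof** Part (i) is the divergence theorem for $(x-\mu)\varphi(x)$.

Let $S$ be the distance from $\xi$ to the hyperplane of $F$. It is nonnegative and log-concave, with mean $r_F$ and density $a_F$ at $0+$. In particular, its failure rate is increasing. This implies (ii) (Barlow & Proschan, 1965, Chapter 2). It also gives $\Pr[S>u]\le e^{-a_Fu}$, so $w:=a_Fr_F\le1$.

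Under the hypothesis of (iii), Gaussian concentration for strongly log-concave measures gives $\Pr[S\le r_F-u]\le e^{-u^2/(2s^2)}$ (Bakry et al., 2014, Chapter 5). Hence
$$w/3\le1-e^{-w/2}\le\Pr[S\le r_F/2]\le e^{-r_F^2/(8s^2)}.$$
Part (iii) follows by separating the cases $r_F\le\ell s$ and $r_F>\ell s$. ∎

**Lemma A.3** *Let $X$ have density $\psi=e^{-V}=g^{\otimes d}$ for a centered bump $g$, and fix an $n$-partition. For a cell $A$ of positive probability, let $\mu_A=E[X\mid X\in A]$. Define $N_A,\sigma_F,\nu_F'$ as in Step 1 of the proof of Theorem 3.3. Put $b_F=\int_F\psi$ and $r_F=\sigma_F(\mu_A)$. The following hold uniformly in $d$ and the partition, where $A(X)$ is the cell of $X$.*

*(i) $\sum_A\sum_Fb_Fr_F\le n^{o(1)}$, and each $b_F\le C$.*

*(ii) For $0<t\le1/2$,*
$$\Pr[\sigma_F(X)<tr_F\text{ for some facet }F\text{ of }A(X)]\le t\,n^{o(1)}.$$

*(iii) $\tau\|\nu_F'\|\le r_F$, and $\Pr[\dim N_{A(X)}\ge k]\le n(C\tau)^k$ for all $k\ge1$.*

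**Proof** We use two facts. First, the vectors $X$ and $\nabla V(X)$ each have independent centered coordinates with all moments finite. By the Marcinkiewicz–Zygmund inequality, for every unit vector $u$ and $p\ge2$,
$$E|\langle u,X\rangle|^p+E|\langle u,\nabla V(X)\rangle|^p\le C_p .$$
So the mean of either vector, conditioned on $X\in B$, has norm at most $C_pP(B)^{-1/p}$.

Second, every $k$-dimensional orthogonal projection of $X$ has density at most $C^k$. This holds for any vector with independent coordinates of bounded density (Rudelson & Vershynin, 2015). In particular $b_F\le C$.

For a polyhedron $B$ and $z\in B$, the divergence theorem gives
$$S(B,z):=\int_{\partial B}\langle\nu,x-z\rangle\psi=\int_B\big(d-\langle x-z,\nabla V\rangle\big)\psi ,$$
and the first expression is nonnegative.

For $0\le t\le1/2$, put $A_t=\mu_A+(1-t)(A-\mu_A)$. Split $A\setminus A_t$ according to the first inequality of $A_t$ that fails. Together with the sets $A_t$, this gives a partition into at most $n^2$ polyhedra $B$. Discard those of probability zero. Let $z_B=\mu_A$ if $B=A_t$, and let $z_B=E[X\mid X\in B]$ otherwise. In both cases $z_B\in B$ and $\|z_B\|\le C_pP(B)^{-1/p}$.

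Since $E\langle X,\nabla V\rangle=d$,
$$\sum_AS(A_t,\mu_A)\le\sum_BS(B,z_B)=\sum_BP(B)\big\langle z_B,E[\nabla V\mid X\in B]\big\rangle\le C_p\sum_BP(B)^{1-2/p}\le C_pn^{4/p}.$$
As $p$ is arbitrary, this is $n^{o(1)}$. The case $t=0$ proves (i). A change of variables gives
$$-(1-t)\frac{\mathrm d}{\mathrm dt}P(A_t)=S(A_t,\mu_A),$$
and integration in $t$ proves (ii).

By Lemma A.2(ii),
$$\tau^2\|\nu_F'\|^2\le\operatorname{Var}(\langle\nu_F,X\rangle\mid X\in A)\le r_F^2.$$
If $\dim N_A\ge k$, project onto a $k$-dimensional subspace of $N_A$. By Markov's inequality, at least half the mass of $A$ projects into a ball of radius $\tau\sqrt{2k}$. This ball has volume at most $(C\tau)^k$, so the density bound gives $P(A)\le(C\tau)^k$. Summing over cells proves (iii). ∎

**Lemma A.4** *Let $\xi$ have a log-concave density $\varphi$ on $\mathbb R^k$, with mean $\mu$ and support in a convex set $K$. Suppose*
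$$\liminf_{t\uparrow1}\frac{\Pr[\xi\notin\mu+t(K-\mu)]}{1-t}\ge T.$$
*Then $T\le k$ and*
$$h(\xi)\le\frac k2\log\frac{\operatorname{Var}\xi}{kG_k^\circ}+k-T .$$

**Proof** Assume $\mu=0$, and put $\gamma=h(\xi)+\log\varphi(0)$. Jensen's inequality gives $\gamma\ge0$. By log-concavity and Jensen's inequality again,
$$\Pr[\xi\in tK]=t^k\int_K\varphi(tx)\,dx\ge t^kE\Big(\frac{\varphi(0)}{\varphi(\xi)}\Big)^{1-t}\ge t^ke^{(1-t)\gamma}.$$
Letting $t\uparrow1$ gives $\gamma\le k-T$.

It remains to show that $\varphi(0)$ is at least the density of the uniform ball with the same variance. For $k=1$ this is due to Fradelizi (1999). Rescale so that $E\|\xi\|^2=k/(k+2)$, the variance of the unit ball $\mathbb B$. After a rotation, log-concavity gives $\varphi(x)\le\varphi(0)e^{(k+3)bx_1}$ for some $b\ge0$. Hence
$$\frac2{k+2}=E\big(1-\|\xi\|^2-2b\xi_1\big)\le\varphi(0)\int\big(1-\|x\|^2-2bx_1\big)_+e^{(k+3)bx_1}dx .$$

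Put $c=\sqrt{1+b^2}$. For $y\in\mathbb B$, let $u=c/(c+by_1)$ and substitute
$$x_1=uy_1/c,\qquad x_j=uy_j\quad(j\ge2).$$
This maps $\mathbb B$ bijectively onto the support of the integrand, with Jacobian $u^{k+1}/c$. Moreover,
$$1-\|x\|^2-2bx_1=u^2(1-\|y\|^2),\qquad bx_1=1-u .$$
Since $ue^{1-u}\le1$, the integral equals
$$\frac1c\int_{\mathbb B}(1-\|y\|^2)\,(ue^{1-u})^{k+3}dy\le\frac{2|\mathbb B|}{k+2}.$$
Thus $\varphi(0)\ge1/|\mathbb B|$, as required. ∎
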